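\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\DeclareMathOperator{\rank}{rank}

\title{Spectral Learning of Linear Second-Order Recurrent Neural Networks through a Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the learning theorem of Li, Precup and Rabusseau for linear second-order recurrent neural networks (2-RNN). The theorem states that, under a rank condition, least squares followed by spectral learning recovers the target function exactly, with probability one, from $d^l$ Gaussian examples at each of three lengths $l$. The original proof shows that the bad training sets form a proper algebraic variety and then uses the fact that such varieties have measure zero. We show instead that each example removes one dimension from the space of possible errors. No determinant is needed, and the only probabilistic fact used is that a Gaussian vector misses a fixed proper subspace. The same argument covers dependent, bias-augmented and discrete inputs.
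\end{abstract}

\section{Introduction}

Learning a function on sequences means predicting its values at all lengths from finitely many examples. For weighted finite automata (WFA), which read discrete symbols, spectral algorithms achieve this by factorizing a finite table of values of the function, its Hankel matrix \citep{hsu,bailly,balle14}. Recurrent neural networks read continuous vectors, and comparable guarantees for them are rare.

\citet{li}, extending their conference paper \citep{rabusseau}, obtained such a guarantee for linear 2-RNN, which coincide with WFA on one-hot inputs. With continuous inputs, the entries of the Hankel matrix are never observed, so their algorithm first estimates them by least squares. Their main result (Theorem~5, which rests on their Theorem~4) says that this procedure is almost surely exact.

To analyze the regression, they arrange the Kronecker products of the inputs into a matrix $\m X\in\R^{N\times d^l}$ and view $\det(\m X^\top\m X)$ as a polynomial of degree $2ld^l$ in $dlN$ variables. They exhibit a training set on which this polynomial is nonzero, and conclude from the theorem that proper algebraic varieties are Lebesgue-null.

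In this work, we dispense with all of these steps. Each coordinate of the regression error is a multilinear form vanishing on the training inputs. Before any example is seen, such forms make up a space of dimension $d^l$, and \emph{each random example lowers this dimension until it reaches zero}.

\paragraph{Summary of contributions.}
We give a \emph{self-contained proof of the learning theorem}, with the same algorithm, hypotheses and sample sizes. The algebraic half (Section~\ref{sec:spectral}) is the classical forward--backward argument, which we condense into one cancellation. The simplification lies mainly in the probabilistic half (Section~\ref{sec:regression}), where \emph{a dimension count replaces the algebraic geometry}. As a by-product, we determine exactly which i.i.d.\ input distributions allow learning with probability one (Section~\ref{sec:beyond}).

\paragraph{Related work.}
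In matrix terms, the probabilistic half says that a random Khatri--Rao product has full rank. For two factors, this goes back to \citet{jiang}. The shortest earlier proof we know is Lemma~6 of \citet{giannou}, which uses a square determinant and an assignment making the matrix the identity. It still relies on the theorem on zero sets of polynomials.

The ideas we use in its place are known in other settings. Revealing rows one at a time while tracking a kernel is standard for random matrices. It is used for Boolean tensor powers by \citet{abbe} and \citet{luh}. \citet{anari}, following \citet{bhaskara}, test a random rank-one tensor against forms that annihilate the other tensors, fixing one factor at a time. These works prove harder, quantitative statements and need much more machinery. Our substitution step is also the degree-one case of the induction behind the Schwartz--Zippel lemma \citep{schwartz,zippel}. Our contribution is to observe that these ideas, in their simplest form, suffice for the learning theorem at the exact threshold $d^l$.

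For the algebraic half, we use the factorizations of \citet[Section~2.3]{balle12} and \citet{balle14}, as do \citet{li}. Our cancellation is a rearrangement of their change-of-basis argument. None of the results cited here is assumed in the proofs.

\section{Preliminaries}

In this section, we fix notation and describe the model and its Hankel tensors. We write $[d]=\{1,\dots,d\}$ and denote canonical basis vectors by $\m e_i$. The Moore--Penrose pseudo-inverse of $\m M$ is $\m M^\dagger$. It is a left inverse when $\m M$ has full column rank and a right inverse when $\m M$ has full row rank.

A standard Gaussian vector of $\R^d$ lies in a given proper linear subspace with probability zero, because its inner product with a unit normal to that subspace has law $\mathcal N(0,1)$.

\subsection{Tensors and Multilinear Maps}

We identify a tensor $\ten T\in\R^{d\times\cdots\times d\times p}$ of order $l+1$ with the $l$-linear map
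\[
\ten T(\x_1,\dots,\x_l)=\sum_{u\in[d]^l}(\x_1)_{u_1}\cdots(\x_l)_{u_l}\,\ten T_{u_1,\dots,u_l,:}\ \in\R^p .
\]
Every $l$-linear map $(\R^d)^l\to\R^p$ arises from exactly one tensor, namely its table of values on canonical basis vectors. When $p=1$ we speak of an $l$-linear \emph{form}. These forms make up a vector space of dimension $d^l$, and a $0$-linear form is a number.

\subsection{Linear 2-RNN and Weighted Automata}

A \emph{linear 2-RNN} with $n$ hidden units is a triple $M=(\al,\ten A,\Om)$ with $\al\in\R^n$, $\ten A\in\R^{n\times d\times n}$ and $\Om\in\R^{p\times n}$. Put $\m A^\sigma=\ten A_{:,\sigma,:}$ and $\m A(\x)=\sum_{\sigma\in[d]}(\x)_\sigma\m A^\sigma$. The state starts at $\m h_0=\al$ and evolves by $\m h_t^\top=\m h_{t-1}^\top\m A(\x_t)$. The output after $k$ inputs is $\Om\m h_k$, so $M$ computes the function $f_M:(\R^d)^*\to\R^p$ given by
\begin{equation}\label{eq:product}
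f_M(\x_1,\dots,\x_k)^\top=\al^\top\m A(\x_1)\cdots\m A(\x_k)\,\Om^\top .
\end{equation}
We call $M$ \emph{minimal} if no linear 2-RNN with fewer hidden units computes $f_M$.

For a word $u\in[d]^k$, we abbreviate $\m A^u=\m A^{u_1}\cdots\m A^{u_k}$ and $f(u)=f(\m e_{u_1},\dots,\m e_{u_k})$. On one-hot inputs, Eq.~\eqref{eq:product} reads $f_M(u)^\top=\al^\top\m A^u\Om^\top$, which is the definition of a vector-valued WFA with $n$ states.

\subsection{Hankel Tensors}

Let $f$ be computed by a linear 2-RNN. By Eq.~\eqref{eq:product}, its restriction to sequences of length $l$ is $l$-linear. The tensor of this restriction is the \emph{Hankel tensor} $\ten H^{(l)}$, whose entries are the values $f(u)_c$ for $u\in[d]^l$ and $c\in[p]$.

Given an integer $L$, we rearrange $\ten H^{(2L)}$, $\ten H^{(2L+1)}$ and $\ten H^{(L)}$ into the blocks
\begin{equation}\label{eq:blocks}
\begin{aligned}
\m H_{u,(v,c)}&=f(uv)_c, &\qquad \m H^\sigma_{u,(v,c)}&=f(u\sigma v)_c,\\
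(\m H_{\mathrm{pre}})_{u,c}&=f(u)_c, & (\m h_{\mathrm{suf}})_{(v,c)}&=f(v)_c,
\end{aligned}
\end{equation}
where $u,v\in[d]^L$, $\sigma\in[d]$ and $c\in[p]$. The matrix $\m H\in\R^{d^L\times d^Lp}$ is the one denoted $(\ten H^{(2L)}_f)_{\langle\!\langle L,L+1\rangle\!\rangle}$ by \citet{li}.

\section{Spectral Learning of Linear 2-RNN}

In this section, we first show that the three Hankel tensors determine $f$, and then that random examples determine the three Hankel tensors.

\subsection{From Hankel Tensors to a 2-RNN}\label{sec:spectral}

We begin with the identifiability result, which is Theorem~4 of \citet{li}.

\begin{theorem}\label{thm:spectral}
Let $f:(\R^d)^*\to\R^p$ be computed by a minimal linear 2-RNN with $n$ hidden units, and let $L$ be such that $\rank(\m H)=n$. For any factorization $\m H=\m P\m S$ with $\m P\in\R^{d^L\times n}$ and $\m S\in\R^{n\times d^Lp}$, the parameters
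\begin{equation}\label{eq:output}
\hat\al^\top=\m h_{\mathrm{suf}}^\top\m S^\dagger,\qquad
\hat{\m A}^\sigma=\m P^\dagger\m H^\sigma\m S^\dagger,\qquad
\hat\Om^\top=\m P^\dagger\m H_{\mathrm{pre}}
\end{equation}
define a minimal linear 2-RNN $M$ computing $f$.
\end{theorem}

\begin{proof}
Let $(\al,\ten A,\Om)$ compute $f$ with $n$ hidden units. Let $\m F\in\R^{d^L\times n}$ have rows $\al^\top\m A^u$, and let $\m B\in\R^{n\times d^Lp}$ have columns $\m A^v\Om^\top\m e_c$. By Eq.~\eqref{eq:product},
\[
\m H=\m F\m B,\qquad \m H^\sigma=\m F\m A^\sigma\m B,\qquad
\m H_{\mathrm{pre}}=\m F\Om^\top,\qquad \m h_{\mathrm{suf}}^\top=\al^\top\m B .
\]
Substituting these into Eq.~\eqref{eq:output} and writing $\m J=\m B\m S^\dagger\m P^\dagger\m F$, we get
\[
f_M(\x_1,\dots,\x_k)^\top=\al^\top\m J\,\m A(\x_1)\,\m J\cdots\m A(\x_k)\,\m J\,\Om^\top .
\]
Since $\rank(\m H)=n$, each of $\m P,\m S,\m F,\m B$ has rank $n$. Hence
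\[
\m F\m J\m B=\m H\m S^\dagger\m P^\dagger\m H=\m P(\m S\m S^\dagger)(\m P^\dagger\m P)\m S=\m P\m S=\m F\m B ,
\]
and cancelling $\m F$ and $\m B$ gives $\m J=\m I$. Thus $f_M=f$, and $M$ is minimal because it has $n$ hidden units.
\end{proof}

\subsection{From Random Examples to Hankel Tensors}\label{sec:regression}

Algorithm~1 below is the least-squares version of Algorithm~1 of \citet{li}, with its rank parameter set to $n$. They write the objective as $\|\m X\m T-\m Y\|_F^2$, where $\m T$ is $\ten T$ reshaped into a $d^l\times p$ matrix, and $\m X$ and $\m Y$ have rows $\x^{(i)}_1\otimes\cdots\otimes\x^{(i)}_l$ and $\y^{(i)}$. We write the same quantity as a sum over examples.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1.} Least-squares spectral learning.

\smallskip
\textbf{Input:} the rank $n$ and datasets $D_l=\{((\x^{(i)}_1,\dots,\x^{(i)}_l),\y^{(i)})\}_{i=1}^{N_l}$ for $l\in\{L,2L,2L+1\}$.
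\begin{enumerate}
\item For each $l$, let $\hat{\ten H}^{(l)}$ be any tensor $\ten T$ minimizing
$\sum_{i=1}^{N_l}\|\ten T(\x^{(i)}_1,\dots,\x^{(i)}_l)-\y^{(i)}\|^2$.
\item Form the blocks of Eq.~\eqref{eq:blocks} from these estimates, and take a rank $n$ factorization $\m H=\m P\m S$.
\item Return the linear 2-RNN $M$ given by Eq.~\eqref{eq:output}.
\end{enumerate}
\end{minipage}}
\medskip

We can now prove the main result, Theorem~5 of \citet{li}.

\begin{theorem}\label{thm:main}
Let $f:(\R^d)^*\to\R^p$ be computed by a minimal linear 2-RNN with $n$ hidden units, and let $L$ be such that $\rank(\m H)=n$. For each $l\in\{L,2L,2L+1\}$, suppose that the input vectors of $D_l$ are independent standard Gaussian vectors, that $\y^{(i)}=f(\x^{(i)}_1,\dots,\x^{(i)}_l)$, and that $N_l\ge d^l$.

Then, with probability one, the network $M$ returned by Algorithm~1 satisfies $f_M=f$.
\end{theorem}

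\begin{proof}
Fix $l$, and let $K_i$ be the space of $l$-linear forms vanishing on the first $i$ input sequences of $D_l$. Then $K_0\supseteq K_1\supseteq\cdots$ and $\dim K_0=d^l$.

Fix the first $i-1$ sequences, and suppose that $K_{i-1}$ contains a form $g\neq0$. Substitute the vectors of the $i$th sequence into $g$ one at a time. If the form $g'$ obtained so far is nonzero, then
\[
\{\x\in\R^d:\ g'(\x,\cdot,\dots,\cdot)\text{ is the zero form}\}
\]
is a proper subspace determined by the earlier vectors, so the next vector almost surely misses it. After $l$ substitutions we are therefore left with a nonzero number, that is, $g\notin K_i$. Hence, almost surely, each example lowers the dimension until it reaches zero, and $K_{N_l}=\{0\}$.

The true tensor $\ten H^{(l)}$ fits every example, so the minimizer $\hat{\ten H}^{(l)}$ does too. Each of the $p$ coordinates of $\hat{\ten H}^{(l)}-\ten H^{(l)}$ thus lies in $K_{N_l}=\{0\}$. With probability one this holds for all three values of $l$, and Theorem~\ref{thm:spectral} gives $f_M=f$.
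\end{proof}

We add two remarks on this proof. First, $g$ need not be chosen measurably. It only serves to show that the event $K_i=K_{i-1}\ne\{0\}$ has probability zero for each fixed value of the first $i-1$ sequences. Second, the three datasets may depend on one another in any way, since we only intersect three events of probability one. For instance, they may consist of prefixes of the same sequences.

\subsection{Beyond Gaussian Inputs}\label{sec:beyond}

The proof of the learning theorem is now complete. It used the input distribution only through the chance of missing a subspace, which suggests the following extension. List the input vectors of a dataset example by example, from left to right. For $\delta\in(0,1]$, call the dataset \emph{$\delta$-spread} if the conditional law of each vector, given the earlier ones, assigns mass at most $1-\delta$ to every proper linear subspace of $\R^d$.

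\begin{proposition}\label{prop:spread}
Let $f$, $n$ and $L$ be as in Theorem~\ref{thm:main}, and let the three datasets be $\delta$-spread and labeled by $f$. Then Algorithm~1 returns a network computing $f$, except on an event of probability at most
\[
\sum_{l\in\{L,2L,2L+1\}}\Pr\big[\mathrm{Binomial}(N_l,\delta^l)<d^l\big].
\]
\end{proposition}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, call example $i$ a success if $K_{i-1}=\{0\}$ or $K_i\ne K_{i-1}$. Each substitution keeps a nonzero form nonzero with conditional probability at least $\delta$. So, whatever the earlier examples are, example $i$ is a success with probability at least $\delta^l$. The number of successes therefore stochastically dominates $\mathrm{Binomial}(N_l,\delta^l)$, and $d^l$ successes force $K_{N_l}=\{0\}$. We take a union bound over $l$ and conclude as before.
\end{proof}

Independent uniform one-hot inputs are $(1/d)$-spread, since a proper subspace omits at least one basis vector. Independent bias-augmented inputs $(\m z,1)$, where $\m z$ has a density on $\R^{d-1}$, are $1$-spread even though they have no density on $\R^d$. When $\delta=1$, the bound vanishes as soon as $N_l\ge d^l$ for the three lengths.

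For i.i.d.\ inputs, the condition $\delta=1$ is also necessary for a probability-one guarantee. Suppose that the input law gives positive mass to a proper subspace $V$, and take $\m c\ne\m 0$ orthogonal to $V$. Consider the two networks with $n=p=1$, $\al=\Om=1$, and $\m A(\x)$ equal to $\m c^\top\x$ or to $2\m c^\top\x$. They compute different functions, and both satisfy the rank condition for every $L\ge1$. With positive probability, all training inputs lie in $V$ and both networks label every example by $0$. No learner using these datasets can then be correct on both with probability one.

\section{Conclusion and Future Directions}

We proved the learning theorem for linear 2-RNN using one matrix cancellation and one dimension count. The count explains the sample size: there are $d^l$ independent ways for an $l$-linear form to be wrong, and each example eliminates one. It also shows that the only relevant property of Gaussian inputs is that they avoid proper subspaces.

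Like the original theorem, our results concern noiseless labels and make no use of the low tensor train rank of the Hankel tensors. A natural next step is to look for equally short arguments that tolerate noise, or that exploit this rank to reduce the number of examples.

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2015)]{abbe}
E.~Abbe, A.~Shpilka and A.~Wigderson.
Reed--Muller codes for random erasures and errors.
\emph{IEEE Transactions on Information Theory}, 61(10), 2015.

\bibitem[Anari et~al.(2018)]{anari}
N.~Anari, C.~Daskalakis, W.~Maass, C.~H. Papadimitriou, A.~Saberi and S.~Vempala.
Smoothed analysis of discrete tensor decomposition and assemblies of neurons.
In \emph{NeurIPS}, 2018. arXiv:1810.11896.

\bibitem[Bailly et~al.(2009)]{bailly}
R.~Bailly, F.~Denis and L.~Ralaivola.
Grammatical inference as a principal component analysis problem.
In \emph{ICML}, 2009.

\bibitem[Balle et~al.(2012)]{balle12}
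B.~Balle, A.~Quattoni and X.~Carreras.
Local loss optimization in operator models: a new insight into spectral learning.
In \emph{ICML}, 2012. arXiv:1206.6393.

\bibitem[Balle et~al.(2014)]{balle14}
B.~Balle, X.~Carreras, F.~M. Luque and A.~Quattoni.
Spectral learning of weighted automata: a forward-backward perspective.
\emph{Machine Learning}, 96:33--63, 2014.

\bibitem[Bhaskara et~al.(2014)]{bhaskara}
A.~Bhaskara, M.~Charikar, A.~Moitra and A.~Vijayaraghavan.
Smoothed analysis of tensor decompositions.
In \emph{STOC}, 2014. arXiv:1311.3651.

\bibitem[Giannou et~al.(2023)]{giannou}
A.~Giannou, S.~Rajput and D.~Papailiopoulos.
The expressive power of tuning only the normalization layers.
arXiv:2302.07937, 2023.

\bibitem[Hsu et~al.(2009)]{hsu}
D.~Hsu, S.~M. Kakade and T.~Zhang.
A spectral algorithm for learning hidden Markov models.
In \emph{COLT}, 2009.

\bibitem[Jiang et~al.(2001)]{jiang}
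T.~Jiang, N.~D. Sidiropoulos and J.~M.~F. ten Berge.
Almost-sure identifiability of multidimensional harmonic retrieval.
\emph{IEEE Transactions on Signal Processing}, 49(9), 2001.

\bibitem[Li et~al.(2020)]{li}
T.~Li, D.~Precup and G.~Rabusseau.
Connecting weighted automata, tensor networks and recurrent neural networks through spectral learning.
arXiv:2010.10029, 2020.

\bibitem[Luh(2026)]{luh}
K.~Luh.
Linear independence of random Boolean tensor powers at the dimension threshold.
arXiv:2609.23858, 2026.

\bibitem[Rabusseau et~al.(2019)]{rabusseau}
G.~Rabusseau, T.~Li and D.~Precup.
Connecting weighted automata and recurrent neural networks through spectral learning.
In \emph{AISTATS}, 2019. arXiv:1807.01406.

\bibitem[Schwartz(1980)]{schwartz}
J.~T. Schwartz.
Fast probabilistic algorithms for verification of polynomial identities.
\emph{Journal of the ACM}, 27(4):701--717, 1980.

\bibitem[Zippel(1979)]{zippel}
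R.~Zippel.
Probabilistic algorithms for sparse polynomials.
In \emph{EUROSAM}, 1979.

\end{thebibliography}

\end{document}
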